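# Switching Greedy Surrogates: The Time–Approximation Tradeoff for Value of Information

Claude

*Autonomous unpublished manuscript*

## Abstract

How much testing can be saved by planning longer? We answer this question for Decision Region Determination (DRD), the combinatorial form of nonmyopic value of information. For instances with $N$ hypotheses and size $M$, and for every $\rho\ge1$, we compute a policy within a factor $\rho$ of optimal in time $\exp(O(Ne^{-\rho}+\log^4M))$. Priors, test costs and the overlap of the decision regions are arbitrary. In particular, the ratio $(1-\alpha)\ln N$, which is NP-hard to achieve already for set cover, is reached in time $\exp(O(N^\alpha+\log^4M))$. The exponent $\alpha$ is optimal under the Exponential Time Hypothesis (ETH). The proof shows that some near-optimal policy follows greedy rules and rarely switches between them. A polynomial-time variant obtains a similar saving when the optimal policy needs many tests.

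## 1 Introduction

Information is usually gathered in order to act. A physician orders tests until some treatment is known to be adequate, even if several diagnoses remain possible. Several treatments may suit one diagnosis, so the physician must discover which treatment to justify while collecting the evidence for it. DRD models this task. A testing protocol is often planned once and used many times, so it matters how its quality improves with planning time.

**Related work** Javdani et al. [2] introduced DRD. Chen et al. [1] proposed the greedy algorithm DiRECt and stated the ratio $2r\ln(1/p_{\min})+1$. Here $r$ is the number of colors in a coloring of the overlap graph of the regions, and $p_{\min}\le1/N$ is the least prior probability. Their proof uses a bound of [3] whose original proof has a gap [4]; the bound was later recovered up to a factor of 4 [5]. Navidi, Kambadur and Nagarajan [6] obtained the ratio $O(\log N+\min\{d,k\log d\})$ when regions have size at most $d$ and each hypothesis lies in at most $k$ of them. For singleton regions, the Optimal Decision Tree (ODT) problem, $O(\log N)$ is achievable [7, 8].

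Tradeoffs between time and ratio are known for nonadaptive covering. Cygan, Kowalik and Wykurz [9] approximate set cover within $(1-\alpha)\ln N$ in time $\exp(O(N^\alpha))$. Cygan, Halldórsson and Kortsarz [10] prove a matching lower bound and extend the upper bound, for $\alpha\ge1/2$, to three other nonadaptive problems. The closest adaptive result is by Li, Liang and Mussmann [11]. For unit-cost ODT they obtain the ratio $25/\alpha+\log(p_{\max}/p_{\min})$ in time $\exp(\tilde O(N^\alpha))$. This is stronger than our bound for nearly uniform priors, but gives no comparable saving for general priors.

**Our contributions** We extend the set cover tradeoff to all of DRD, with no loss in the ratio from adaptivity, overlap or the prior (Theorem 2). The exponent is tight under ETH (Proposition 4). To our knowledge, the tradeoff is new even for ODT. Theorem 3 gives a polynomial-time counterpart.

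We use three earlier ideas:

- following an optimal tree along its large branches [6, 7];
- treating unbalanced tests as min-sum set cover [11, 12];
- stopping a greedy cover early and finishing it exactly [9].

The new ingredients are a bound on how often a good policy must depart from greedy rules, and a *watch list* that preserves progress when the targeted decision changes.

## 2 Background and Problem Statement

**The Decision Region Determination problem.** We are given a set $\mathcal H$ of $N$ hypotheses with a prior $p>0$, tests $f_1,\dots,f_n:\mathcal H\to\mathcal X$ with costs $c_t>0$, and regions $\mathcal R_1,\dots,\mathcal R_m\subseteq\mathcal H$. The *version space* is the set of hypotheses consistent with the observations so far. A set is *solved* if it lies in some region. A policy is a decision tree, and it is *feasible* if it always ends at a solved version space. We write $\pi^*$ for a feasible policy of least expected cost.

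The nonmyopic value of information problem of [1] asks for a decision of regret at most $\varepsilon$. It reduces to DRD by taking the possible outcome vectors as hypotheses. The region of a decision consists of the vectors for which that decision is $\varepsilon$-optimal.

We assume that a feasible policy exists and that $\mathcal H$ is unsolved. Let $M=N+n+m$. Running times omit a factor polynomial in the bit length of the data.

The *parts* of a set $W$ under a test $t$ are its nonempty outcome classes, and $t$ *splits* $W$ if there are at least two. Running $t$ at version space $W$ contributes $c_tp(W)$ to the expected cost.

**Existing approaches.** DiRECt multiplies $r$ covering objectives, which multiplies the logarithm in its guarantee by $r$. Alternatively, one can target a single region $R$ and eliminate its *rivals*, the hypotheses outside $R$. Once the answers are fixed, this is set cover. However, one unexpected answer can force a new target, and paying for a fresh cover each time loses more than we aim to save.

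## 3 The RELAY Algorithm

**Two greedy rules** Fix an integer $1\le s\le N$ and let
$$b=\max\{\lceil e^{10}\rceil,\ \lfloor s^{1/4}\rfloor+1\}.$$
Besides the version space $W$, we keep an earlier version space $V\supseteq W$, the *snapshot*. We also keep a *watch list* $\mathcal U$, consisting of $\mathcal H$ and the complements of some regions. A set $W'\subseteq V$ is *small* if
$$|W'\cap U|\le |V\cap U|/b\qquad\text{for all }U\in\mathcal U .$$
Subsets of small sets are small. All ties below are broken in a fixed order.

**SHRINK.** Let $S_t$ be the union of the small parts of $W$ under $t$. Run a test maximizing $p(S_t)/c_t$.

**COVER$(R,\lambda)$.** The parameters are a region $R$ with rival set $Q=W\setminus R\neq\emptyset$, and a scale
$$\lambda\in\Lambda=\{2^jc_t:\ 1\le t\le n,\ 0\le j\le\lceil\log_2n\rceil\}.$$
A part is *light* if it is small and contains at most $|Q|/b$ rivals. A test is *admissible* if at most one of its parts is not light. Let $E_t$ be the union of the light parts under $t$, and put
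$$g_t=|E_t\cap Q|/|Q|,\qquad \mu_t=p(E_t)/p(W).$$
Considering only admissible tests, use the first case that applies.

1. If some test has $c_t\le2\lambda\mu_t$, run it.
2. If $|Q|>s$, run a test maximizing $(g_t+2\mu_t)/c_t$.
3. Otherwise find a cheapest collection of tests whose sets $E_t$ cover $Q$, and run them all.

**Switching between the rules** A *program* is a list of instructions of three kinds:

- run a named test;
- follow a named rule for a named number of tests, at most $N+n$;
- set $V:=W$, and optionally add the complement of a named region to $\mathcal U$.

Execution starts with $W=V=\mathcal H$ and $\mathcal U=\{\mathcal H\}$, and halts if a rule is undefined. Let $\mathcal F$ be the family of version spaces met when a program of at most
$$\ell=\lceil5b(1+\ln N)^2\rceil$$
instructions is executed on the answers of some hypothesis. RELAY enumerates $\mathcal F$ and returns the cheapest feasible policy whose version spaces all lie in $\mathcal F$ (Appendix B).

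**Lemma 1.** *Some feasible policy has all its version spaces in $\mathcal F$ and costs at most $(\ln(N/s)+58)\,\mathrm{cost}(\pi^*)$.*

The proof, in Appendix C, uses $\pi^*$ to decide when to switch rules. There are few switches on each branch, so the algorithm can enumerate them. Enlarging $s$ by a constant factor absorbs the additive term.

**Theorem 2.** *For every $\rho\ge1$, a feasible policy $\pi$ with*
$$\mathrm{cost}(\pi)\le\rho\,\mathrm{cost}(\pi^*)$$
*can be computed deterministically in time $\exp\!\big(O(Ne^{-\rho}+\log^4M)\big)$. The hidden constant is absolute, and $\rho$ may depend on the instance.*

For large $N$, three points on this curve are:

| Ratio | Time |
|---|---|
| $\ln N-c\ln\ln N$, for any fixed $c$ | quasi-polynomial |
| $(1-\alpha)\ln N$, for $0<\alpha<1$ | $\exp(O(N^\alpha+\log^4M))$ |
| $\ln\ln N$ | $\exp(O(N/\log N+\log^4M))$ |

**Obtaining the saving in polynomial time** Enumeration is expensive because it spans the whole policy and solves the last covering step exactly. Bounded lookahead avoids the first expense. The second is unnecessary when single tests are cheap relative to the optimum.

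**Theorem 3.** *Let $\kappa=\max\{1,\mathrm{cost}(\pi^*)/c_{\max}\}$, where $c_{\max}$ is the largest test cost. For every fixed $\epsilon>0$, a deterministic polynomial-time algorithm achieves the ratio $(1+\epsilon)\ln(N/\kappa)+O_\epsilon(1)$.*

For example, with unit costs and optimum $N^\alpha$, the leading term is $(1+\epsilon)(1-\alpha)\ln N$.

## 4 Tightness Results

**Proposition 4.** *Let $0<\delta<\alpha<1$. Under ETH, no algorithm approximates DRD within $(1-\alpha)\ln N$ in time $\exp(N^{\alpha-\delta})M^{O(1)}$. This holds even for binary unit-cost tests and two disjoint regions.*

This follows from [10] by the standard reduction from set cover. The hard instances of [10] have $\exp(\mathrm{polylog}\,N)$ sets, so the $\log^4M$ term of Theorem 2 is negligible on them.

## 5 Conclusion

Under ETH, DRD and set cover have the same time exponent at every ratio $(1-\alpha)\ln N$. The guarantees concern new algorithms, not DiRECt itself, and our constants are too large for direct use. We leave open whether the $\log^4M$ term in Theorem 2 can be reduced to $\log M$.

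## A Table of Notation

| Symbol | Meaning |
|---|---|
| $N,n,m$ | numbers of hypotheses, tests and regions |
| $W,V,\mathcal U$ | version space, snapshot and watch list |
| $s,b$ | size limit for exact covers, and shrinkage factor |
| $S_t,E_t$ | unions of the small parts and of the light parts under $t$ |
| $T(h)$ | cost of $\pi^*$ on $h$ |
| $R(h)$ | region assigned to the leaf of $\pi^*$ reached by $h$ |

Each leaf of $\pi^*$ is assigned one region containing its version space.

## B Computation of RELAY

There are $M^{O(1)}$ possible instructions. Case 3 of COVER takes time $2^sM^{O(1)}$, by dynamic programming over the subsets of $Q$. Every other step is polynomial. Hence $|\mathcal F|\le M^{O(\ell)}$, and $\mathcal F$ can be listed in time $2^sM^{O(\ell)}$.

Process $\mathcal F$ in order of increasing cardinality. Put $A(W)=0$ if $W$ is solved, and otherwise
$$A(W)=\min_t\Big\{c_tp(W)+\sum_{W'\text{ a part of }W\text{ under }t}A(W')\Big\}.\tag{1}$$
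The minimum ranges over tests that split $W$ into members of $\mathcal F$, and is $\infty$ if there are none.

Deleting tests that do not split, and stopping at solved sets, neither raises the cost of a policy nor creates new version spaces. So (1) finds the cheapest feasible policy within $\mathcal F$, in time polynomial in $|\mathcal F|$ and $M$.

## C Proofs

*Charging $x$ to $h$* pays for an amount $x\,p(h)$ of expected cost. *Averaging* means the following fact: if tests of total cost at most $T$ have nonnegative scores summing to at least $G>0$, then one of them has score per unit cost at least $G/T$.

### C.1 Tracking a decision tree

Let $\sigma$ be a decision tree that repeats no test on a path, and let $T_\sigma(h)$ be its cost on $h$. Give each internal node a child for every outcome, adding unreachable leaves if needed. For a node $v$, let $\mathcal H_v$ be the hypotheses reaching it, $P_v$ the tests above it, and $d(v)$ their total cost.

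A part of $W$ under $t\in P_v$ is *stray* if its outcome differs from the one leading to $v$. Thus $W\setminus\mathcal H_v$ is the union of the stray parts.

For $0<\eta<1$, the procedure TRACK$(\sigma,\eta)$ starts at $W=V$ with a pointer $v$ at the root. While $W$ is not small, it takes the first step that applies.

1. If $p(W\setminus\mathcal H_v)>\eta\,p(W)$, apply SHRINK.
2. If $v$ is a leaf, stop. We say that $W$ *arrives* at $v$.
3. Let $t$ be the test at $v$. If exactly one part under $t$ is not small, move the pointer to the corresponding child *without running $t$*. Otherwise run $t$ as a named test and move the pointer according to its outcome.

The snapshot and the watch list stay fixed. Let $\tau(h)$ be the final value of $d(v)$ when the truth is $h$.

**Lemma 5.** *For any integer $b\ge2$, TRACK terminates, and:*

*(a) every stray part is small at all times;*

*(b) each branch has at most $b|\mathcal U|$ named tests, all on the pointer's path;*

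*(c) each SHRINK test splits $W$, and these tests are paid for by charging $\tau(h)/\eta$ to each $h$ that ends in a small set;*

*(d) $\sum_{h\in V}p(h)\tau(h)\le(1-\eta)^{-1}\sum_{h\in V}p(h)T_\sigma(h)$.*

*Proof.* (a) When the pointer passes a test, its stray parts are small if it was skipped and absent if it was run. Afterwards they can only shrink.

(b) A named test whose parts are all small ends the procedure. Any other named test has two parts that are not small, so every outcome discards such a part. That part contains more than $|V\cap U|/b$ members of $V\cap U$ for some $U\in\mathcal U$. Discarded parts are disjoint, so this happens at most $b-1$ times for each $U$. The total is at most $(b-1)|\mathcal U|+1$.

(c) By (a), $W\setminus\mathcal H_v\subseteq\bigcup_{t\in P_v}S_t$. In step 1, averaging therefore shows that the chosen test satisfies
$$c_tp(W)\le\eta^{-1}d(v)\,p(S_t).$$
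Every $h\in S_t$ stops at once, with $\tau(h)=d(v)$, so no hypothesis is charged twice. The test splits $W$, because $W$ is not small and $S_t\ne\emptyset$. Since the pointer only descends, termination follows.

(d) An execution of step 3 at $(W,v)$, with test $t(v)$, contributes
$$c_{t(v)}p(W)\le(1-\eta)^{-1}c_{t(v)}\,p(W\cap\mathcal H_v)$$
to the left side. The pointer leaves $v$ at most once on each branch, so for fixed $v$ these sets $W$ are disjoint. Now sum over internal nodes and use $\sum_vc_{t(v)}p(V\cap\mathcal H_v)=\sum_{h\in V}p(h)T_\sigma(h)$. □

### C.2 Proof of Lemma 1

**The policy.** We proceed in phases until the version space is solved. A phase starts at an unsolved snapshot $V$ and runs TRACK$(\pi^*,1/2)$. If this reaches a small set, the phase ends.

Otherwise it arrives at a leaf $v$. Write $L=\mathcal H_v$, $P=P_v$ and $T=d(v)>0$, and let $R\supseteq L$ be the region assigned to $v$. Choose $\lambda\in\Lambda\cap[T,2T)$. Such a scale exists because $T$ lies between the largest cost in $P$ and $n$ times that cost. While $W\not\subseteq R$, take the following *covering step*.

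- If some $t\in P$ has a stray part that is not light, run $t$ as a named test. End the phase if the outcome is stray.
- Otherwise apply COVER$(R,\lambda)$ once. End the phase if case 3 was used or the observed part is light.

The phase also ends when $W\subseteq R$. Only after it ends do we add $\mathcal H\setminus R$ to $\mathcal U$. Every phase is followed by a new snapshot.

Whenever COVER is applied, all stray parts are light. Hence every test in $P$ is admissible, and
$$Q\subseteq W\setminus L\subseteq\bigcup_{t\in P}E_t.\tag{2}$$
In particular, COVER is defined. In cases 1 and 2 the chosen test has a light part. It splits $W$, since $W$ itself is not light.

In case 3, a hypothesis in one of the chosen sets $E_t$ ends inside a light part. Any other hypothesis ends in $W\setminus\bigcup E_t$, by admissibility, and this set contains no rival.

Consequently, the final version space $V'$ of a phase on $h$ has two properties.

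- **(E1)** $V'$ is solved or small. For a stray outcome of a named test, this uses Lemma 5(a).
- **(E2)** If $h\in L$ and the last covering step began with $q$ rivals, then $|V'\setminus R|\le q/b$. Indeed, members of $L$ never give stray outcomes, so $V'$ lies in $R$ or in a light part.

**Program length.** Since $\mathcal H\in\mathcal U$, (E1) bounds the number of phases on a branch by $1+\log_bN$. The same bound holds for $|\mathcal U|$ during any phase.

Consider a named covering step. Its stray part is small but not light, so it contains more than $|Q|/b$ rivals. If the phase continues, $|Q|$ shrinks by a factor of at most $1-1/b$. Thus a phase has at most $b\ln N+1$ such steps.

With Lemma 5(b), a phase has at most $2b(1+\ln N)$ named tests. Between them it follows SHRINK before arrival and one fixed COVER rule afterwards. Each such stretch has at most $N+n$ tests. So a phase needs at most $4b(1+\ln N)+3$ instructions, and a branch needs at most $\ell$. The policy is therefore feasible and stays in $\mathcal F$.

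**Cost of a phase.** Named tests lie on the pointer's path. None is repeated within the phase, because a path test that has been run without ending the phase has no stray part. They cost at most $\tau(h)$ on $h$. By Lemma 5(c), SHRINK is paid for by charging $2\tau(h)$ to the hypotheses that do not arrive.

After arrival, $\tau(h)=T$. In case 1 of COVER,
$$c_tp(W)\le2\lambda\,p(E_t)\le4T\,p(E_t).$$
We charge $4T$ to the members of $E_t$, whose phase ends.

Suppose case 1 does not apply, and let $\beta=p(W\setminus L)/p(W)$. By (2),
$$\beta\le\sum_{t\in P}\mu_t<\frac{T}{2\lambda}\le\frac12.$$

In case 2, (2) also gives $\sum_{t\in P}(g_t+2\mu_t)\ge1+2\beta$. Since $(1+2\beta)(1-\beta)\ge1$ for $0\le\beta\le1/2$, averaging shows that the chosen test has $c_t\le T(1-\beta)(g_t+2\mu_t)$. Let $X\supseteq E_t$ be the set of hypotheses whose phase ends at this test. Using $g_t\le1$,
$$c_tp(W)\le Tg_t\,p(W\cap L)+2T\,p(E_t)\le Tg_t\,p\big((W\cap L)\setminus X\big)+3T\,p(X).$$
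We charge $3T$ to the members of $X$, and $Tg_t$ to the members of $W\cap L$ whose phase continues.

In case 3, (2) shows that the cover costs at most $T$. Its contribution is at most $Tp(W)\le2Tp(W\cap L)$, so we charge $2T$ to the members of $W\cap L$.

Define $z(h)=0$ unless $h$ arrives at its own leaf. In that case, let $z(h)$ be the sum of $g_t$ over the case 2 steps after which its phase continues, plus 2 if case 3 is used.

Each hypothesis pays at most one of the exit charges $2\tau(h)$, $4\tau(h)$ and $3\tau(h)$. Also $T=T(h)$ for $h\in L$. By Lemma 5(d), the phase costs at most
$$\sum_{h\in V}p(h)\big(5\tau(h)+z(h)T(h)\big)\le\sum_{h\in V}p(h)T(h)\big(10+z(h)\big).\tag{3}$$

**The potential.** Define a nondecreasing function by $\phi(0)=0$ and
$$\phi(q)=\begin{cases}12\,(1+\lfloor\log_bq\rfloor)&1\le q\le s,\\ \phi(s)+10+\ln(q/s)&q>s.\end{cases}$$
Since $b^4>s$, we have $\phi(N)\le\ln(N/s)+58$. For integers $0\le q'\le q$ with $q\ge1$:

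- **(P1)** If $q'\le q/b$, then $\phi(q)-\phi(q')\ge10$. The difference is at least 12 if also $q\le s$.
- **(P2)** If $q>s$, then $\phi(q)-\phi(q')\ge1-q'/q$.

For $q'>s$, these follow from $\ln b\ge10$ and $\ln(q/q')\ge1-q'/q$. For $q'\le s<q$, they follow from the jump of 10. For $q\le s$ in (P1), either $q'=0$ or the floor decreases.

At a phase boundary with snapshot $V\ni h$, put
$$\nu(h)=\begin{cases}0&\text{if }V\text{ is solved},\\ |V\setminus R(h)|&\text{if }V\text{ is unsolved and }\mathcal H\setminus R(h)\in\mathcal U,\\ |V|&\text{otherwise.}\end{cases}$$
Let $\nu\ge1$ and $\nu'$ be its values before and after a phase. We claim that
$$\phi(\nu)-\phi(\nu')\ge10+z(h).\tag{4}$$

Suppose first that $h$ does not arrive at its own leaf. We have $\nu=|V\cap U|$ for a set $U$ that is watched throughout the phase, and $\nu'\le|V'\cap U|$. By (E1), $\nu'\le\nu/b$. As $z(h)=0$, (P1) gives (4). This is where the watch list is needed: $h$ makes progress on its own region even while another region is targeted.

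Now suppose that $h$ arrives at its own leaf, so $R=R(h)$. The number of rivals on arrival is at most $\nu$. If it is zero, then $\nu'=0$ and $z(h)=0$, and (P1) applies.

Otherwise follow $\phi(|Q|)$ through the covering steps. It never increases. By (P2), each case 2 step before the last step lowers it by at least $g_t$. By (E2) and (P1), the last step lowers it by at least 10, and by at least 12 in case 3. Finally, $\nu'\le|V'\setminus R|$, because $\mathcal H\setminus R$ is now watched. This proves (4).

Substitute (4) into (3) and sum over all phases. For each $h$ the sum telescopes from $\nu=N$ to $\nu=0$. The total cost is at most
$$\phi(N)\sum_hp(h)T(h)\le(\ln(N/s)+58)\,\mathrm{cost}(\pi^*).\qquad\square$$

### C.3 Proof of Theorem 2

If $\rho\le58$, apply (1) to all subsets of $\mathcal H$. This finds an optimal policy in time $2^{O(N)}M^{O(1)}$, which is within the stated bound.

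Otherwise take $s=\lceil Ne^{58-\rho}\rceil$, so that $1\le s\le N$. By Lemma 1, RELAY has ratio at most $\rho$. By Appendix B, the logarithm of its running time is
$$O(s+s^{1/4}\log^3M)=O(s+\log^4M)=O(Ne^{-\rho}+\log^4M),$$
where we used $xy^3\le x^4+y^4$. □

### C.4 Proof of Theorem 3

Write $\mathrm{OPT}=\mathrm{cost}(\pi^*)$. Fix a rational $0<\delta\le1/4$. In this proof, set
$$K=\delta^{-4},\qquad b=\lceil2e^K\rceil,\qquad\theta=\frac{1+\delta^4}{(1-\delta)^2}+2\delta.$$
The algorithm tries every $s\in\{1,\dots,N\}$ and keeps the cheapest policy. We analyze $s=\lceil\delta\kappa\rceil$, which is in range because $\kappa\le N$. It satisfies $(s-1)c_{\max}\le\delta\,\mathrm{OPT}$.

Call $V$ *open* if it is unsolved and $|V|>bs$. Put $\Psi(V)=\sum_{q=s}^{|V|}1/q$ for open $V$, and $\Psi(V)=0$ otherwise. This function is monotone under inclusion and is at least $K$ on open sets.

If $V$ is open and $W\subseteq V$ has $|W|\le|V|/b$, then $\Psi(V)-\Psi(W)\ge K$. This is immediate if $W$ is not open. Otherwise the difference is at least $\ln\frac{|V|+1}{|W|+1}\ge\ln(b/2)$.

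Replace COVER by the rule ELIM$(R)$, which maximizes the expected number of eliminated members of $W\setminus R$ per unit cost. A *move* from $V$ is a decision tree, not necessarily feasible, with two properties. Its first test splits $V$, and its version spaces are met by programs of at most $2b+2$ instructions started at $V$ with $\mathcal U=\{\mathcal H\}$. If $h$ ends at $V_h$, the *gain* of the move is
$$G=\sum_{h\in V}p(h)\big(\Psi(V)-\Psi(V_h)\big).$$

**Claim.** *Let $V$ be open and $T\ge(s-1)c_{\max}$. If the hypotheses of $V$ with $T(h)\le T$ have mass at least $2\delta\,p(V)$, then some move costs at most $\theta TG$.*

*Proof.* Truncate $\pi^*$ just before any test that would take the cost above $T$. Track the resulting tree with $\eta=\delta^2$. By Lemma 5(b,c), this costs at most $(1+\delta^{-2})Tp(V)$.

The sets arriving at newly cut leaves contain mass at most $\delta^2p(V)$ of hypotheses with $T(h)\le T$. So mass at least $\delta p(V)$ ends in a small set or arrives at an original leaf.

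Suppose $W_0$ arrives at an original leaf with hypothesis set $L$ and region $R$. Apply ELIM$(R)$ while $W\not\subseteq R$ and $p(W\setminus L)\le\delta p(W)$. The sets where the second condition fails are disjoint, so their total mass is at most $p(W_0\setminus L)/\delta\le\delta p(W_0)$. Hence $W_0$ contributes at least $(1-\delta)\Psi(V)p(W_0)$ to $G$.

When $q$ rivals remain, choose for each a path test that separates it from $L$. These tests cost at most $\min\{T,qc_{\max}\}$ in total. Their expected elimination counts sum to at least $(1-\delta)q$. By averaging, ELIM is paid for by charging $\min\{T/q,c_{\max}\}/(1-\delta)$ per eliminated rival. On any branch the charges total at most
$$\frac1{1-\delta}\sum_{q=1}^{|V|}\min\{T/q,c_{\max}\}\le\frac{(s-1)c_{\max}+T\Psi(V)}{1-\delta}\le\frac{(1+\delta^4)\,T\Psi(V)}{1-\delta}.$$
Thus all ELIM tests together cost at most $(1+\delta^4)(1-\delta)^{-2}TG$.

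Moreover $G\ge\delta(1-\delta)Kp(V)$, so tracking costs at most $\frac{\delta+\delta^3}{1-\delta}TG\le2\delta TG$. A branch uses at most $b$ named tests, $b+1$ stretches of SHRINK and one stretch of ELIM. Since $G>0$, deleting the tests that do not split leaves a move. □

**The algorithm.** Let $T_0=\max\{(s-1)c_{\max},\,\delta\min_tc_t\}\le\delta\,\mathrm{OPT}$ and $T_j=(1+\delta)^jT_0$. Start with $j=0$. At an open set $V$, find a move minimizing its cost minus $\theta T_jG$. Execute it if this minimum is at most zero, and otherwise increase $j$. At an unsolved set that is not open, repeatedly run the cheapest splitting test until the version space is solved.

The best move is found by (1), on a family of polynomial size, with the added option of stopping at $W\ne V$ for the price $\theta T_j\Psi(W)p(W)$. By the claim, $j$ stops increasing once $T_j\ge\sum_tc_t$. Every move splits its version space, so the whole tree has fewer than $N$ moves. The running time is therefore polynomial.

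**The cost.** We compare tail probabilities at geometric scales, as in [6]. Let $J(h)$ be the final value of $j$ on $h$. The gains telescope, so the moves cost at most $\theta\,\Psi(\mathcal H)\,\mathbb E[T_J]$.

The sets at which $j$ is raised to $j+1$ partition the event $\{J>j\}$. Applying the claim to each of them gives
$$\mathbb P[J>j]\le\frac{\mathbb P[T(h)>T_j]}{1-2\delta}.$$
Since $\sum_{j:T_j<T(h)}(T_{j+1}-T_j)\le(1+\delta)T(h)$, it follows that
$$\mathbb E[T_J]=T_0+\sum_{j\ge0}(T_{j+1}-T_j)\,\mathbb P[J>j]\le\Big(\delta+\frac{1+\delta}{1-2\delta}\Big)\mathrm{OPT}.$$

The final stage runs fewer than $bs$ tests. Any unsolved set containing $h$ is split by a test on the path of $h$ in $\pi^*$. So this stage costs at most
$$bs\min\{T(h),c_{\max}\}\le b\big(T(h)+(s-1)c_{\max}\big)$$
on $h$, and at most $2b\,\mathrm{OPT}$ in expectation.

Finally, $\Psi(\mathcal H)\le1+\ln(N/\kappa)+\ln(1/\delta)$. The ratio is $(1+O(\delta))\ln(N/\kappa)+O_\delta(1)$, and taking $\delta$ small enough proves the theorem. □

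### C.5 Proof of Proposition 4

We use Theorem 2.6 of [10]. It states that, under ETH and for $0<\delta'<\gamma<1$, set cover with $u$ elements and $n$ sets has no $(1-\gamma)\ln u$-approximation running in time $\exp(u^{\gamma-\delta'})\,\mathrm{poly}(n)$.

Given a set cover instance with optimum $k$, make each element a hypothesis of probability $1/u^2$. Add a hypothesis $h_0$ of probability $1-1/u$ that lies in no set. The tests are the indicator functions of the sets, at unit cost. The regions are $\{h_0\}$ and its complement.

Running an optimal cover is a feasible policy, so $\mathrm{cost}(\pi^*)\le k$. Conversely, the tests that any feasible policy runs on $h_0$ form a cover. For large $u$, an algorithm as in the proposition would thus give a cover of size at most
$$\frac{(1-\alpha)\ln(u+1)}{1-1/u}\,k\le(1-\alpha+\delta/3)\,k\ln u$$
in time $\exp(u^{\alpha-2\delta/3})\,\mathrm{poly}(n)$. This contradicts the cited theorem with $\gamma=\alpha-\delta/3$ and $\delta'=\delta/3$. □
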